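# A Short Proof of a Corrected Inner Bound for Multiple Access Wiretap Channels with Causal CSI

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a two-sender multiple access wiretap channel with finite alphabets, whose i.i.d. state is known causally to both encoders. The encoders may randomize privately. Chen, Oechtering, Skoglund and Luo stated a strong secrecy inner bound for this model: the convex hull of three regions $\mathcal R_1,\mathcal R_2,\mathcal R_3$, obtained from three coding schemes. That statement is false as printed, since both $\mathcal R_2$ and $\mathcal R_3$ can contain unachievable rate pairs. We prove achievability of $\mathcal R_1$ and of the first of the three parts of $\mathcal R_2$ exactly as stated, and of the remaining parts after explicit corrections. One scheme covers all cases. It runs a code designed only for reliability, hashes what the receiver decodes, and uses the hashes as one-time pads in the next run.

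## I. Introduction

The theory of secrecy over noisy channels goes back to Wyner [1] and to Csiszár and Körner [2]. Strong secrecy for the multiple access channel (MAC) was treated in [3], [4].

Shannon [5] introduced causal channel state information (CSI). For a MAC whose senders see a common state, Lapidoth and Steinberg [6] improved on Shannon strategies by sending a binned description of past states and decoding backward. In a wiretap channel, past states can also supply a secret key. Chia and El Gamal [7] and Han and Sasaki [8] combined such keys with wiretap codes for a single sender.

Chen, Oechtering, Skoglund and Luo joined these lines of work in [9, Theorem 1]; an extended version is [10]. The proof in [9] for $\mathcal R_1$ uses channel resolvability, two applications of an extractor lemma, an equipartition lemma, and a recursion for the leakage across blocks. The regions $\mathcal R_2$ and $\mathcal R_3$ have their own schemes.

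In this paper we show by two examples that [9, Theorem 1] cannot hold as printed, and we give a short proof of a corrected statement. The regions $\mathcal R_1$ and $\mathcal R_{21}$ are unchanged. Two inequalities are added to each of $\mathcal R_{22}$ and $\mathcal R_{23}$, and the leakage terms of $\mathcal R_3$ are conditioned on the state description.

The proof needs none of the tools listed above. Each sender hashes everything it sent in a long run of blocks, *including its ciphertext*, together with the state descriptions. Secrecy of the hashes follows from a count of the eavesdropper's typical outputs and one collision probability. The different regions correspond to different ways of making the count. Because a padded message is exactly uniform, successive runs are exactly independent, and no leakage recursion arises.

The ingredients are known. The reliable code is that of [6], with the option of splitting the bin index as in the second scheme of [9]. The hashing step is privacy amplification [11], in a variant of the distributed leftover hash lemma (see [12] and its references). Hashed randomness is recycled across blocks in [13], and pads are recycled in quantum cryptography [14]. Closest to our use of hashing is [15], where privacy amplification of coded sequences replaces wiretap coding in a single-sender quantum protocol.

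Section II fixes the model, and Section III states the results. Section IV gives the scheme, and Section V the counterexamples. The security analysis and the remaining verifications are in the appendices.

## II. Notations and Definitions

All alphabets are finite, logarithms are binary, and $[x]^+=\max\{x,0\}$. Boldface letters denote sequences. Messages and indices are bit strings, and we ignore the rounding of their lengths.

The letters $A,D$ denote subsets of $\{1,2\}$. For random variables we write $U_A=(U_j)_{j\in A}$, and for rates $R_A=\sum_{j\in A}R_j$. Braces are dropped in subscripts.

**Definition 1.** The channel is a memoryless kernel $P_{YZ|X_1X_2S}$ with i.i.d. states of law $P_S$. The receiver observes $Y$ and the eavesdropper observes $Z$.

**Definition 2.** In a code of length $N$, the messages $M_1,M_2$ are independent uniform strings of $NR_1,NR_2$ bits. The $i$th input of Sender $j$ depends on $M_j$, on $S_1,\dots,S_i$, and on that sender's private randomness. The receiver estimates both messages from $\boldsymbol Y$.

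**Definition 3.** A pair $(R_1,R_2)$ is achievable if there are codes whose average error probability and leakage $I(M_1,M_2;\boldsymbol Z)$ both tend to zero as $N\to\infty$. The closure of the set of achievable pairs is $C^{CSI}$. It is convex by time sharing.

A tuple of $n$-sequences is $\epsilon$-typical for a law $P$ if its joint type $\pi$ satisfies $|\pi-P|\le\epsilon P$ entrywise. "Typical" means $\epsilon$-typical. Given $\delta>0$, the following standard facts hold for small $\epsilon$ and large $n$ [16, Ch. 2]. Here $G,G',G''$ are groups of variables.

* **(T1)** At most $2^{n(H(G'|G)+\delta)}$ sequences $\boldsymbol g'$ are typical with a given $\boldsymbol g$. Each satisfies $P^n_{G'|G}(\boldsymbol g'|\boldsymbol g)\le2^{-n(H(G'|G)-\delta)}$.
* **(T2)** A sequence drawn from $P^n_{G'|G}(\cdot|\boldsymbol g)$ is typical with a given $(\boldsymbol g,\boldsymbol g'')$ with probability at most $2^{-n(I(G';G''|G)-2\delta)}$.
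* **(T3)** If $\boldsymbol g$ is $\epsilon/3$-typical, a sequence drawn from $P_{G'}^n$ is $\epsilon/2$-typical with it with probability at least $2^{-n(I(G;G')+\delta)}$.

Beyond these facts we use only textbook inequalities and the point-to-point channel coding theorem.

## III. Main Results

Consider distributions of the form
$$P_SP_{V|S}P_UP_{U_1|U}P_{U_2|U}P_{X_1|UU_1S}P_{X_2|UU_2S}P_{YZ|X_1X_2S}.\tag{1}$$
Under (1), $(S,V)$ is independent of $(U,U_1,U_2)$. Also, $V-S-G$ is a Markov chain for every group $G$ of the other variables, so
$$I(V;S|G)=I(V;S)-I(V;G).\tag{2}$$

To restate the regions of [9], put
$$\begin{aligned}
&a_1=I(U_1;Y|V,U,U_2),\qquad a_2=I(U_2;Y|V,U,U_1),\\
&a_{12}=\min\{I(U_1,U_2;Y|V,U),\ I(V,U,U_1,U_2;Y)-I(V;S)\},\\
&\tilde a_1=I(U_1;Y|U_2),\qquad \tilde a_2=I(U_2;Y|U_1),\qquad \tilde a_{12}=I(U_1,U_2;Y),\\
&e_A=I(U_A;Z|S,U),\qquad e'=I(U_2;Z|S,U,U_1),\qquad h=H(S|Y,U_1,U_2).
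\end{aligned}$$
Each region consists of the nonnegative pairs that satisfy its inequalities for some nonnegative auxiliary rates $k_j,w_j$. These rates are called $R_{j1},R_{j2}$ in [9]. The first family is
$$\mathcal R_{11}:\ \begin{cases}R_A+[e_A-k_A]^+\le a_A\quad(A\ne\emptyset),\\ k_1+k_2\le I(V;Y)-I(V;Z,U),\end{cases}$$
$$\mathcal R_{12}:\ \begin{cases}R_1\le\min\{a_1,k_1\},\qquad R_2+[e'-k_2]^+\le a_2,\\ R_1+R_2+[e'-k_2]^+\le a_{12},\\ k_1+k_2\le I(V;Y)-I(V;Z,U,U_1).\end{cases}$$
One further sum bound listed in [9] for $\mathcal R_{12}$ follows from its first line.

In the second family $U$ is constant, and the auxiliary rates satisfy
$$k_1+k_2+w_1+w_2\le H(S|Z),\qquad w_1+w_2\ge h.\tag{3}$$
These inequalities are strict in [9]; allowing equality can only enlarge the regions. The regions are
$$\mathcal R_{21}:\ \begin{cases}R_j\le \tilde a_j-\max\{e_j-k_j,w_j\}\quad(j=1,2),\\ R_1+R_2\le \tilde a_{12}-h-[e_{12}-H(S|Z)]^+,\end{cases}$$
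$$\mathcal R_{22}:\ \begin{cases}R_1\le\min\{k_1,\tilde a_1-w_1\},\qquad R_2\le \tilde a_2-\max\{e'-k_2,w_2\},\\ R_1+R_2\le\min\{\tilde a_2-e'+H(S|Z,U_1),\ \tilde a_{12}\}-h.\end{cases}$$

The regions $\mathcal R_{31},\mathcal R_{32}$ are $\mathcal R_{11},\mathcal R_{12}$ with $k_1=k_2=0$, without the bound on $k_1+k_2$, and with $S$ deleted from $e_A$ and $e'$. Exchanging the senders in $\mathcal R_{i2}$ gives $\mathcal R_{i3}$. Finally, $\mathcal R_i$ is the convex hull of the union of $\mathcal R_{i1},\mathcal R_{i2},\mathcal R_{i3}$ over all admissible distributions.

Theorem 1 of [9] asserts that the convex hull of $\mathcal R_1\cup\mathcal R_2\cup\mathcal R_3$ lies in $C^{CSI}$. Section V disproves this for $\mathcal R_{22}$ and for $\mathcal R_{31}$. We therefore make two corrections.

* Define $\mathcal R_{22}^*$ by adding to $\mathcal R_{22}$ the inequalities
$$R_1+w_1\le H(S|Z,U_1),\tag{4}$$
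$$2R_1+R_2+w_1\le \tilde a_{12}-e'+H(S|Z,U_1)-h.\tag{5}$$
Define $\mathcal R_{23}^*$ symmetrically, and form $\mathcal R_2^*$ from $\mathcal R_{21},\mathcal R_{22}^*,\mathcal R_{23}^*$.
* Define $\mathcal R_{3i}^*$ and $\mathcal R_3^*$ by replacing $S$ with $V$ in $e_A$ and $e'$, instead of deleting it. For constant $V$ this changes nothing.

Inequality (4) already holds in [10], where $\mathcal R_{22}$ is defined with $H(S|Z,U_1)$ in place of $H(S|Z)$ in (3). Inequality (5) is absent from both versions. We do not claim that these corrections are the smallest possible.

**Theorem 1.** *The convex hull of $\mathcal R_1\cup\mathcal R_2^*\cup\mathcal R_3^*$ is contained in $C^{CSI}$.*

All parts of Theorem 1 are special cases of one statement. Write $U_0=U$. The letter $F$ ranges over the five sets
$$\emptyset,\quad\{0\},\quad\{0,1\},\quad\{0,2\},\quad\{0,1,2\},$$
and $\bar F=\{0,1,2\}\setminus F$.

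**Theorem 2.** *Fix a distribution (1) and nonnegative rates $r_1,r_2,\rho_0,\rho_1,\rho_2$. Put $\rho=\rho_0+\rho_1+\rho_2$, $t_0=\rho_0$, and $t_j=r_j+\rho_j$ for $j=1,2$. Suppose that*
$$t_{\bar F}+[I(V;S|Y,U_F)-\rho]^+\le I(U_{\bar F};Y|V,U_F)\quad\text{for all }F.\tag{6}$$
*Define, with empty sets included in both minima,*
$$\mu_A=r_A+I(V;S)+H(Z|V,U,U_A),\qquad
\lambda=\min\Big\{\min_F\big(t_F+H(Z|U_F)\big),\ \min_A\mu_A\Big\}.$$
*Then $C^{CSI}$ contains every pair satisfying $0\le R_j\le r_j$ for $j=1,2$ and*
$$R_A\le\mu_A-\lambda\quad\text{for all }A\ne\emptyset.\tag{7}$$

Here $r_j$ is the rate that Sender $j$ conveys reliably, and $\rho$ is the rate of the bin index of the state description. Condition (6) ensures decoding. The exponent $\lambda$ counts the eavesdropper's outputs, and the $\mu_A$ are collision exponents. Section IV proves Theorem 2, and Appendix C deduces Theorem 1.

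## IV. Coding Scheme for Theorem 2

We may assume $R_1+R_2>0$, so that $r_1+r_2>0$.

We first create slack in the inequalities. For small $\eta>0$, add $\eta(\rho_1+\rho_2)+\eta(r_1+r_2)/2$ to $\rho_0$, and then multiply $r_1,r_2,\rho_1,\rho_2$ by $1-\eta$. This increases $\rho$. It decreases $t_0+t_1+t_2$ and whichever of $t_1,t_2$ are nonzero. The numbers $r_j,\mu_A,\lambda$ move by $O(\eta)$, which we offset by replacing $R_j$ with $[R_j-C\eta]^+$ for a large constant $C$. Since $C^{CSI}$ is closed, we may thus assume that (6) is strict whenever $t_{\bar F}>0$, and that
$$\rho>I(V;S|Y,U,U_1,U_2),\qquad \gamma:=\min_{A:\,R_A>0}(\mu_A-\lambda-R_A)>0.\tag{8}$$

By (2), the case $F=\emptyset$ of (6) gives
$$0<r_1+r_2\le I(U,U_1,U_2;Y)-I(V;S|Y,U,U_1,U_2).$$
Hence we can fix an integer $c$ with $c\,I(U,U_1,U_2;Y)>\rho$.

A *round* consists of $B$ blocks of length $n$ and a closing block of length $cn$. In a round, Sender $j$ conveys a *payload* $L_j=(L_j^{(1)},\dots,L_j^{(B)})$, with $nr_j$ bits per block. The two payloads are independent and uniform. We describe one round first and introduce the messages afterwards.

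*Codebook Generation:* Independently for each $b\le B$, draw three independent objects.

1. A list $\mathcal C_b$ of $2^{n(I(V;S)+2\delta)}$ independent words of law $P_V^n$.
2. A map $\beta_b$ that gives each sequence in $\mathcal V^n$ an independent uniform bin index of $n\rho$ bits.
3. A superposition codebook. It has $2^{nt_0}$ independent words $\boldsymbol u(i_0)$ of law $P_U^n$. For each $i_0$ and $j=1,2$, it has $2^{nt_j}$ words $\boldsymbol u_j(i_0,i_j)$ drawn independently from $P^n_{U_j|U}(\cdot|\boldsymbol u(i_0))$.

*Encoding:* At the start of block $b$, both senders know a string $W^{(b)}=(W_0^{(b)},W_1^{(b)},W_2^{(b)})$, whose parts have $n\rho_0,n\rho_1,n\rho_2$ bits. The string $W^{(1)}$ is all zero. The senders select the codewords with indices
$$i_0=W_0^{(b)},\qquad i_j=(W_j^{(b)},L_j^{(b)}).$$
Sender $j$ generates its inputs letter by letter from $P_{X_j|UU_jS}$, which requires only the current state.

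After the block, both senders find the first word $\boldsymbol V^{(b)}$ of $\mathcal C_b$ that is $\epsilon/2$-typical with the block's state sequence. If there is none, they take the first word of the list. They set $W^{(b+1)}=\beta_b(\boldsymbol V^{(b)})$.

In the closing block they jointly send $W^{(B+1)}$ with a point-to-point code for $P_{Y|UU_1U_2}$. By the choice of $c$, its maximal error probability can be made to vanish.

*Backward Decoding:* The receiver first decodes $W^{(B+1)}$. For $b=B,\dots,1$, it looks for the unique $(i_0,i_1,i_2,\boldsymbol v)$ such that $\boldsymbol v\in\mathcal C_b$, $\beta_b(\boldsymbol v)=W^{(b+1)}$, and $\boldsymbol v$ and the three codewords are jointly typical with the block's output. This yields $\boldsymbol V^{(b)}$, both payload blocks, and $W^{(b)}$.

*Error Analysis:* We average over the codebooks. Fix a block and drop its superscript. The transmitted indices are independent of the block's codebooks and states. Therefore $(\boldsymbol S,\boldsymbol U,\boldsymbol U_1,\boldsymbol U_2,\boldsymbol Y,\boldsymbol Z)$ is i.i.d. according to (1) and independent of $(\mathcal C_b,\beta_b)$.

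By (T3), the search for $\boldsymbol V$ fails with probability at most $\exp(-2^{n\delta})$ when $\boldsymbol S$ is $\epsilon/3$-typical. Given $(\boldsymbol S,\boldsymbol V)$, the other variables are drawn independently across letters from $P(\cdot|s)=P(\cdot|s,v)$. Let $\mathcal G$ be the event that $(\boldsymbol S,\boldsymbol V,\boldsymbol U,\boldsymbol U_1,\boldsymbol U_2,\boldsymbol Y,\boldsymbol Z)$ is typical in all $B$ blocks. Hoeffding's inequality, applied first to $\boldsymbol S$ and then to the other variables, gives
$$\Pr(\mathcal G^c)\le B\,2^{-\Omega(n)}.\tag{9}$$

It remains to bound the probability that a wrong candidate passes the test when the receiver holds the correct $W^{(b+1)}$. Assign to a candidate the set $F=\emptyset$ if its $i_0$ is wrong. Otherwise let $F$ be the set of $j\in\{0,1,2\}$ for which $i_j$ is correct.

By (T2), (2) and the independence of $\beta_b$, the expected number of words $\boldsymbol v\ne\boldsymbol V$ in $\mathcal C_b$ that share the bin of $\boldsymbol V$ and are typical with $(\boldsymbol U_F,\boldsymbol Y)$ is at most
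$$\nu_F=2^{n(I(V;S|Y,U_F)-\rho+4\delta)}.$$
For $F=\{0,1,2\}$ and small $\delta$, this vanishes by (8). For any other $F$, there are no candidates unless $t_{\bar F}>0$. Given the transmitted and received sequences, $\mathcal C_b$ and $\beta_b$, a candidate's codewords outside $F$ have law $P^n_{U_{\bar F}|U_F}$. By (T2), some candidate with this $F$ passes with probability at most
$$2^{nt_{\bar F}}(1+\nu_F)\,2^{-n(I(U_{\bar F};Y|V,U_F)-2\delta)}.$$
For small $\delta$ this vanishes, because (6) is strict. So the receiver recovers $L_1,L_2$ and $\mathsf V=(\boldsymbol V^{(1)},\dots,\boldsymbol V^{(B)})$ with probability tending to one.

*Key Generation:* Draw independent uniformly random functions $\kappa_j$ with values in $\mathcal K_j=\{0,1\}^{nBR_j}$. Like the codebooks, they are public. At the end of the round, Sender $j$ and the receiver compute
$$K_j=\kappa_j(L_j,\mathsf V).$$
Let $K=(K_1,K_2)$ and $\mathcal K=\mathcal K_1\times\mathcal K_2$. Let $\mathsf Z$ be the eavesdropper's output over the round, including the closing block. For a fixed code, let $\Delta$ be the total variation distance between $P_{K\mathsf Z}$ and $\mathrm{Unif}(\mathcal K)\times P_{\mathsf Z}$.

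Appendix A shows that, for small $\delta$ and every sufficiently large $B$, the average of $\Delta$ decays exponentially in $n$. By Markov's inequality, we can fix a code whose error probability and $\Delta$ are each at most three times their averages.

Couple $K$ with a uniform $K'$, independent of $\mathsf Z$, so that $\Pr\{K\ne K'\}=\Delta$. With $H_2$ the binary entropy function, Fano's inequality gives
$$\log|\mathcal K|-H(K|\mathsf Z)\le H(K'|K)\le\Delta\log|\mathcal K|+H_2(\Delta)\longrightarrow0.\tag{10}$$

*Message Transmission:* Use this code in rounds $0,1,\dots,T$, and write the round number in brackets. The payloads of round $0$ are random bits. In round $i\ge1$, Sender $j$ has a message $M_j[i]$ of $nBR_j$ bits. Its payload is
$$M_j[i]\oplus K_j[i-1],\quad\text{followed by }nB(r_j-R_j)\text{ fresh random bits}.$$

The pair $M[i]=(M_1[i],M_2[i])$ is uniform and independent of all earlier rounds. The same is then true of the payload pair $L[i]$, whatever the law of the keys. Hence the rounds are independent copies of the round analyzed above. In particular, for fixed $T$ the receiver recovers all payloads and keys, and so all messages, with probability tending to one.

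For the leakage, put $\Theta[i]=(L[i],K[i],\mathsf Z[i])$. The messages $M[i+1:T]$ are functions of $\Theta[i:T]$. Given $L[i]$, the message $M[i]$ and the key $K[i-1]$ determine each other. The chain rule, taken backward, gives
$$H\big(M[1:T]\,\big|\,\mathsf Z[0:T]\big)\ge\sum_{i=1}^TH\big(M[i]\,\big|\,\mathsf Z[0:i-1],\Theta[i:T]\big)=T\,H(K|\mathsf Z).$$
The leakage is therefore at most $T(\log|\mathcal K|-H(K|\mathsf Z))$, which vanishes by (10).

The rates are $\frac{T}{T+1}\frac{B}{B+c}R_j$. Other code lengths are reached by appending a bounded number of fixed inputs. Letting $B,T\to\infty$ proves Theorem 2. ∎

## V. Examples

The following channels show that the printed regions $\mathcal R_3$ and $\mathcal R_2$ both need correction.

**Example 1.** Let $X_1,X_2$ be bits, let $S$ be a uniform bit, and let
$$Y=Z=(X_1\oplus S,\ X_2).$$
Then $(1,0)\in\mathcal R_{31}$, but $C^{CSI}=\{(0,0)\}$.

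Here the state description helps the eavesdropper as much as it helps the receiver. The region $\mathcal R_3$ accounts only for the receiver's gain.

**Example 2.** Let $X_1,X_2\in\{0,1\}^2$, let $S$ be a uniform bit, and let
$$Y=(X_1\oplus X_2,\ S),\qquad Z=(X_1,\ \tilde X_2).$$
The symbol $\tilde X_2$ equals $X_2$ or an erasure, each with probability $1/2$, independently of everything else. Then $(0.9,1)\in\mathcal R_{22}$, but every pair in $C^{CSI}$ satisfies $3R_1+2R_2\le4$.

The region $\mathcal R_{22}$ lets Sender 2 use a codebook of rate $I(U_2;Y|U_1)$, however much of the sum rate Sender 1 occupies. Inequality (5) restores this constraint. Since $H(S|Z,U_1)=H(S|Z)$ in the example, it also applies to $\mathcal R_{22}$ as defined in [10].

Both examples are proved in Appendix D.

## Appendix A. Security Analysis of Section IV

We use the following form of the leftover hash lemma, proved in Appendix B. Write $|\mathcal K_A|=\prod_{j\in A}|\mathcal K_j|$.

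**Lemma 1.** *Let $L_1,L_2,\mathsf V,\mathsf Z$ be finite random variables, and let $\mathcal G$ be an event on which $\mathsf Z$ takes at most $\Lambda$ values. Let $q_A$ be the probability that two independent copies of the experiment both lie in $\mathcal G$ and agree in $(L_A,\mathsf V,\mathsf Z)$. With $K_j$ and $\Delta$ defined as in Section IV,*
$$\mathbb E_{\kappa_1,\kappa_2}\Delta\le\Pr(\mathcal G^c)+\frac12\Big(\Lambda\sum_{A\ne\emptyset}(|\mathcal K_A|-1)\,q_A\Big)^{1/2}.$$

We apply it to one round with fixed codebooks, taking for $\mathcal G$ the typicality event in (9).

*Step 1: Counting outputs.* For every choice of codebooks we may take
$$\Lambda=|\mathcal Z|^{cn}\,2^{nB(\lambda+3\delta)}.\tag{11}$$
The first factor covers the closing block. Each term in the definition of $\lambda$ gives a count for the other blocks.

* Fix $F$. In each block, $\boldsymbol U_F$ has at most $2^{nt_F}$ values. By (T1), each is typical with at most $2^{n(H(Z|U_F)+\delta)}$ outputs.
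* Fix $A$. The pair $(L_A,\mathsf V)$ has at most $2^{nB(r_A+I(V;S)+2\delta)}$ values. Each determines $(\boldsymbol V,\boldsymbol U,\boldsymbol U_A)$ in every block, and so leaves at most $2^{nB(H(Z|V,U,U_A)+\delta)}$ typical outputs.

*Step 2: Collisions.* Fix $A\ne\emptyset$. Run the round twice, independently but with the same random codebooks. Say that block $b$ *matches* if it is typical in the second run and the two runs agree in $(L_A^{(b)},\boldsymbol V^{(b)},\boldsymbol Z^{(b)})$. The event defining $q_A$ requires all $B$ blocks to match.

Condition on the lists and bin maps, on a first run in $\mathcal G$, and on blocks $1,\dots,b-1$ of the second run, all matching. Both runs then use the same $W^{(b)}$. Lowercase letters will denote the first run's sequences in block $b$.

Let $D$ be the set of senders whose payloads agree in block $b$. A match requires $D\supseteq A$, and a given $D$ occurs with probability at most $2^{-nr_D}$. The second run then reuses $(\boldsymbol u,\boldsymbol u_D)$. A sender outside $D$ uses a codeword that has not been revealed by the conditioning. Hence the second run's states and outputs $(\boldsymbol S',\boldsymbol Z')$ have law $P^n_{SZ|UU_D}(\cdot|\boldsymbol u,\boldsymbol u_D)$.

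For a match, $\boldsymbol Z'$ must equal $\boldsymbol z$, and $\boldsymbol S'$ must be typical with $(\boldsymbol v,\boldsymbol u,\boldsymbol u_D,\boldsymbol z)$. By (T1), this has probability at most
$$2^{n(H(S|V,U,U_D,Z)+\delta)}\,2^{-n(H(S,Z|U,U_D)-\delta)}.$$
By (2) and the independence of $V$ and $(U,U_D)$,
$$\begin{aligned}H(S,Z|U,U_D)-H(S|V,U,U_D,Z)&=H(Z|U,U_D)+I(V;S|Z,U,U_D)\\&=I(V;S)+H(Z|V,U,U_D)=\mu_D-r_D.\end{aligned}$$
Summing over $D$ and multiplying over the blocks, we obtain
$$\mathbb E\,q_A\le\Big(\sum_{D\supseteq A}2^{-n(\mu_D-2\delta)}\Big)^B.\tag{12}$$

*Step 3: Conclusion.* Only sets with $R_A>0$ contribute to the sum in Lemma 1. For such a set, (8) gives $\mu_D\ge\lambda+R_A+\gamma$ for each of the at most two sets $D\supseteq A$. By (11) and (12),
$$\Lambda\,|\mathcal K_A|\,\mathbb E\,q_A\le2^B\,|\mathcal Z|^{cn}\,2^{-nB(\gamma-5\delta)}.$$
This decays exponentially in $n$ if $\delta<\gamma/10$ and $B>2c\log|\mathcal Z|/\gamma$. Now average Lemma 1 over the codebooks, using (9) and the concavity of the square root. It follows that $\mathbb E\Delta$ decays exponentially in $n$. ∎

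## Appendix B. Proof of Lemma 1

The part of the distribution outside $\mathcal G$ contributes at most $\Pr(\mathcal G^c)$ to $\Delta$. For $l=(l_1,l_2)$, put
$$p(l,v,z)=\Pr\{(L_1,L_2)=l,\ \mathsf V=v,\ \mathsf Z=z,\ \mathcal G\},$$
and let $p(z)$ be its marginal. For $\xi\in\mathcal K$, put
$$Q(\xi,z)=\sum_{l,v}p(l,v,z)\,\mathbf 1\{\kappa_1(l_1,v)=\xi_1,\ \kappa_2(l_2,v)=\xi_2\}.$$
Its mean is $p(z)/|\mathcal K|$.

The indicators for $(l,v)$ and $(l',v')$ have covariance $(|\mathcal K_A|-1)/|\mathcal K|^2$, where $A=\{j:(l_j,v)=(l'_j,v')\}$. This is zero for empty $A$. For a given nonempty $A$, the products $p(l,v,z)p(l',v',z)$, summed over such pairs and over $z$, total at most $q_A$. Thus
$$\sum_{\xi,z}\operatorname{Var}Q(\xi,z)\le\frac1{|\mathcal K|}\sum_{A\ne\emptyset}(|\mathcal K_A|-1)\,q_A.$$
At most $|\mathcal K|\Lambda$ pairs $(\xi,z)$ have $p(z)>0$. The Cauchy–Schwarz inequality gives
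$$\mathbb E\sum_{\xi,z}\Big|Q(\xi,z)-\frac{p(z)}{|\mathcal K|}\Big|\le\Big(|\mathcal K|\Lambda\sum_{\xi,z}\operatorname{Var}Q(\xi,z)\Big)^{1/2},$$
and the lemma follows. ∎

## Appendix C. Proof of Theorem 1

By convexity and symmetry, it suffices to choose the rates of Theorem 2 for the first two parts of each family.

Put $d_A=I(U_A;Z|V,U)$ and $d'=I(U_2;Z|V,U,U_1)$. Then
$$d_A\le I(U_A;Z,S,V|U)=e_A,$$
and likewise $d'\le e'$. Since $U_1,U_2$ are independent given $(V,U)$, we also have
$$d_2\le d',\qquad d_1+d_2\le d_1+d'=d_{12},\qquad a_{12}\le a_1+a_2.$$

Let $\sigma=\mu_\emptyset-\lambda\ge0$. As $\mu_A=\mu_\emptyset+r_A-d_A$, condition (7) reads
$$R_A\le r_A-d_A+\sigma\qquad(A\neq\emptyset).\tag{13}$$
The terms $F=\emptyset$ and $F=\{0\}$ in $\lambda$ give
$$\sigma\ge I(V;S)-I(V,U;Z),\qquad \sigma\ge I(V;S)-I(V;Z,U)-\rho_0.\tag{14}$$

Next let $\theta=[I(V;S)-I(V;Z,U,U_1)-\rho_0-\rho_1]^+$. By (14), $\sigma\ge\theta$. The terms $F=\{0,1\}$ and $A=\{1\}$ in $\lambda$ give $\mu_1-\lambda\ge\theta$. Since $\mu_{12}=\mu_1+r_2-d'$ and $\mu_2\ge\mu_\emptyset+r_2-d'$, condition (7) also follows from
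$$R_1\le\theta,\qquad R_1+R_2\le\theta+r_2-d'.\tag{15}$$

In Cases 1 and 2 we take $\rho_0=I(V;S)-I(V;Y)$ and $\rho_1=\rho_2=0$. By (2), the positive parts in (6) then vanish, and (6) becomes
$$r_A\le a_A\qquad(A\ne\emptyset).\tag{16}$$

*Case 1: $\mathcal R_{11}$, $\mathcal R_{21}$ and $\mathcal R_{31}^*$.* Every pair in these regions satisfies
$$R_A+[d_A-\sigma]^+\le a_A\qquad(A\ne\emptyset),\tag{17}$$
for the following reasons.

* For $\mathcal R_{11}$, we have $d_A\le e_A$, and the second bound in (14) gives $\sigma\ge k_1+k_2$.
* For $\mathcal R_{31}^*$, it is enough that $\sigma\ge0$.
* For $\mathcal R_{21}$, take $V=S$. Then $a_j\ge\tilde a_j$ and $a_{12}=\tilde a_{12}-h$. The first bound in (14) gives $\sigma\ge H(S|Z)\ge k_j$.

Put $x_j=R_j+[d_j-\sigma]^+$, so that $x_j\le a_j$. Because $\sigma\ge0$ and $d_1+d_2\le d_{12}$,
$$x_1+x_2\le R_1+R_2+[d_{12}-\sigma]^+\le a_{12}\le a_1+a_2.$$
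We can therefore choose $r_j\in[x_j,a_j]$ with $r_1+r_2=a_{12}$. These rates satisfy $r_j\ge R_j$ and (16). They satisfy (13) by the choice of $x_j$ and by (17) for $A=\{1,2\}$.

*Case 2: $\mathcal R_{12}$ and $\mathcal R_{32}^*$.* In both regions $k_1+k_2\le\theta$. Take $r_1=R_1$ and $r_2=R_2+[d'-k_2]^+$. The defining inequalities give (16). Moreover $R_1\le k_1$ and $R_2\le r_2-d'+k_2$, which give (15).

*Case 3: $\mathcal R_{22}^*$.* Lower $w_1,w_2$, keeping them nonnegative, until $w_1+w_2=h$. This preserves every defining inequality. Take $V=S$ and
$$\rho_0=0,\qquad\rho_j=w_j,\qquad r_1=R_1,\qquad r_2=\min\{\tilde a_2,\ \tilde a_{12}-R_1-w_1\}-w_2.$$
Then $r_2\ge R_2$, because $R_2\le\tilde a_2-w_2$ and $R_1+R_2\le\tilde a_{12}-h$.

The positive part in (6) is now $H(S|Y,U_F)-h=I(U_{\bar F};S|Y,U_F)$. The right side of (6) is
$$I(U_{\bar F};Y,S|U_F)=I(U_{\bar F};Y|U_F)+I(U_{\bar F};S|Y,U_F).$$
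So (6) reduces to $t_A\le\tilde a_A$ for $A\ne\emptyset$. This holds by $R_1+w_1\le\tilde a_1$ and the choice of $r_2$.

Finally, $\theta\ge H(S|Z,U_1)-w_1\ge R_1$ by (4), and
$$\theta+r_2-d'\ge H(S|Z,U_1)-h-e'+\min\{\tilde a_2,\ \tilde a_{12}-R_1-w_1\}\ge R_1+R_2$$
by the sum bound of $\mathcal R_{22}$ and (5). Thus (15) holds. ∎

## Appendix D. Proofs of Examples 1 and 2

*Example 1.* Take $V=S$ and $U_2$ constant, and let $U=X_2$ and $U_1=X_1$ be independent uniform bits. Then $a_1=a_{12}=1$, $a_2=0$, and $I(U_A;Z|U)=0$ for every $A$. Hence $(1,0)\in\mathcal R_{31}$. Since $I(V;Y)=I(V;Z,U)=0$, this remains true if the bound on $k_1+k_2$ is kept in the definition of $\mathcal R_{31}$.

On the other hand, $\boldsymbol Y=\boldsymbol Z$. For any achievable pair, Fano's inequality gives
$$N(R_1+R_2)\le I(M_1,M_2;\boldsymbol Z)+o(N)=o(N).\qquad∎$$

*Example 2.* Take $U_j=X_j$ independent and uniform. Then
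$$\tilde a_1=\tilde a_2=\tilde a_{12}=2,\qquad e'=1,\qquad h=0,\qquad H(S|Z)=H(S|Z,U_1)=1.$$
The choice $k_1=0.9$, $k_2=w_1=w_2=0.01$ satisfies (3) strictly and shows that $(0.9,1)\in\mathcal R_{22}$.

For the outer bound, consider codes achieving $(R_1,R_2)$, and put $\Gamma=H(\boldsymbol X_2|\boldsymbol S)$. Given $\boldsymbol S$, the pair $(M_1,\boldsymbol X_1)$ is independent of $\boldsymbol X_2$. Fano's inequality therefore gives
$$NR_1\le I(M_1,\boldsymbol X_1;\boldsymbol X_1\oplus\boldsymbol X_2|\boldsymbol S)+o(N)\le2N-\Gamma+o(N).\tag{18}$$

For every fixed set $E$ of positions,
$$H(X_{2,E}|X_{2,E^c},\boldsymbol S)+H(X_{2,E^c}|X_{2,E},\boldsymbol S)\le\Gamma.$$
The erased set is independent of $(\boldsymbol X_2,\boldsymbol S)$ and has the same law as its complement. Averaging over it gives $H(\boldsymbol X_2|\tilde{\boldsymbol X}_2,\boldsymbol S)\le\Gamma/2$.

The output $\boldsymbol Y$ is a function of $(\boldsymbol Z,\boldsymbol S,\boldsymbol X_2)$. Secrecy and Fano's inequality now give
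$$N(R_1+R_2)\le H(M_1,M_2|\boldsymbol Z)+o(N)\le H(\boldsymbol Y|\boldsymbol Z)+o(N)\le N+\Gamma/2+o(N).\tag{19}$$
Adding (18) to twice (19) yields $3R_1+2R_2\le4$. At $(0.9,1)$ the left side is $4.7$. ∎
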